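# Global Regulation of Polynomial Triangular Systems through Linear Time-Delayed Input Perturbations with Infinitely Many Unstable Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global control designs for nonlinear systems with input unmodeled dynamics usually require those dynamics to be minimum phase. We determine what is actually needed for polynomial strict-feedback plants with constant upper diagonal terms. The input perturbation is linear, time-invariant and exponentially stable, with nonzero instantaneous and static gains. It contains finitely many arbitrary constant delays and a distributed term, and may have infinitely many right-half-plane zeros. If it has no positive real zero, the plant can be regulated from every initial condition, with a linear bound near the origin, if and only if its linearization has no unstable pole-zero cancellation. Conversely, any positive real zero makes some quadratic plant of each order impossible to regulate. These statements concern the existence of regulating inputs. For a known plant whose state is measured without noise, we also show that one switching controller achieves regulation, whenever it is possible in this sense, for unknown state-space perturbations with point delays.

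## I. Introduction

This paper concerns the strict-feedback plant

$$\dot x_i=x_{i+1}+\phi_i(x_1,\dots,x_i),\quad i=1,\dots,n-1;\qquad \dot x_n=v+\phi_n(x),\tag{1}$$

which receives the scalar control $u$ through the perturbation

$$v(t)=\sum_{i=0}^{\ell}d_i\,u(t-\Delta_i)+\int_0^t h(\tau)u(t-\tau)\,d\tau+w(t).\tag{2}$$

The delays $0=\Delta_0<\dots<\Delta_\ell$ need not be commensurate. In (2), $u$ is set to zero for $t<0$, and the free response $w$ accounts for the initial condition of the perturbation. The main example is

$$\dot\psi=\sum_i\big[A_i\psi(t-\Delta_i)+B_iu(t-\Delta_i)\big],\qquad v=\sum_i\big[C_i\psi(t-\Delta_i)+d_iu(t-\Delta_i)\big],\tag{3}$$

with an exponentially stable $\psi$ equation and bounded initial histories. The objective is to bring $x$ and $u$, and hence $\psi$, to zero from any initial condition.

Since (1) can escape in finite time, it is natural to invert (2) and impose the desired $v$. This fails when (2) has a right-half-plane zero, because $u$ then diverges in general. For $v=u(t)+2u(t-1)$, the inverse already has infinitely many unstable modes.

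Input unmodeled dynamics have been treated under small-gain, passivity or minimum-phase conditions (e.g., [2]–[5]). Krishnamurthy and Khorrami [1] admitted delays in these dynamics, and their paper is our starting point. In [1], delayed signals enter only the $\psi$ equation, and the assumptions force $\psi$ to decay when $x$ and $v$ are held at zero. Finitely many unstable zeros have been studied for nonlinear cascades [6] and in observer-based designs [7]. Real zeros also play a special role in the controllability of conewise linear systems [8]. Predictor feedback handles dead time for forward complete plants [9]. We know of no earlier global result for plants with finite escape time whose input dynamics have infinitely many unstable zeros.

We show that, apart from cancellations in the linearization, only positive real zeros can prevent global regulation. The reason is that the plant's nonlinearity rectifies fast oscillations. It thereby creates a second input that is not subject to the zeros of (2). The delays produce echoes of each oscillation, and these are rectified too. We isolate a single impulse by letting the last echo of one burst interfere with the first arrival of another. An even nonlinearity produces only one sign, and the absence of positive real zeros allows this bias to be cancelled through (2).

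Several ingredients have classical origins. Generating inputs by large fast controls goes back to [10], [11], and the parametric array [12] is a physical counterpart. The link between one-sided controls and real modes is due to Brammer [13]. Nonnegative convolution multiples were studied in [14], and cancellation by shifted copies of a signal in [15]. The switching controller uses the search idea of [16] and identification by nonsmooth inputs [17].

## II. Notations and Assumptions

**Notations:** $D=d/dt$, $*$ denotes convolution, $\hat f$ is the Laplace transform of $f$, and $\delta_\tau$ is the unit mass at $\tau$. Set
$$g_a=\sum_i d_i\delta_{\Delta_i},\qquad g=g_a+h,\qquad G=\hat g,$$
so that (2) reads $v=g*u+w$. Terms with $d_i=0$ are omitted from (2), and $L=\Delta_\ell$. The characteristic polynomial of the Jacobian of (1) at the origin is $p$. We write $|f|_\gamma=\operatorname{ess\,sup}_{t\ge0}e^{\gamma t}|f(t)|$.

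**Assumption A1** (plant): The $\phi_i$ are real polynomials with $\phi_i(0)=0$.

**Assumption A2** (input perturbation): $d_0\ne0$ and $G(0)\ne0$. For some $\alpha_0>0$, $\int_0^\infty e^{\alpha_0t}|h(t)|\,dt<\infty$ and $|w|_{\alpha_0}<\infty$.

**Definition:** The system (1), (2) is *globally regulable* if there are $\alpha,c>0$ with the following property. For every $x(0)$ and $w$, some measurable $u$ gives a solution on $[0,\infty)$ with $|x|_\alpha+|u|_\alpha<\infty$. When $|x(0)|+|w|_{\alpha_0}$ is sufficiently small, $u$ can be chosen so that
$$|x|_\alpha+|u|_\alpha\le c\,\big(|x(0)|+|w|_{\alpha_0}\big).\tag{4}$$

**Theorem 1:** Let A1 and A2 hold.

(a) If $G$ has no zero in $(0,\infty)$, the system is globally regulable if and only if
$$p\text{ and }G\text{ have no common zero in }\operatorname{Re}s\ge0.\tag{5}$$

(b) If $\phi_n$ has odd degree at least three in $x_n$, the same equivalence holds even if $G$ has positive real zeros.

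(c) If $G$ has a zero in $(0,\infty)$, the plant $x_1^{(n)}=x_1^2+v$ satisfies (5), but from some initial conditions no input keeps both $x$ and $u$ bounded.

Thus a perturbation satisfying A2 permits global regulation of every plant satisfying A1 and (5) exactly when it has no positive real zero.

The input in the definition may depend on $g$ and $w$. The next result removes this dependence for the class (3).

**Theorem 2:** For each plant satisfying A1, there is a causal switching controller that uses only the plant model and noise-free measurements of $x$, and has the following property. Let (3) be any perturbation satisfying A2 for which the system is globally regulable. Then, from every initial condition, the closed-loop solution exists for all time, the controller switches finitely often, and $x$, $\psi$ and $u$ tend to zero exponentially.

**Remark 1:** Compared with [1], the minimum-phase requirement is removed and the delayed control may act directly on the plant. On the other hand, [1] allows nonlinear perturbations, plant uncertainty, a time-varying delay and partial state measurement, which are not covered here. Theorem 2 is an existence result. Its controller stores past data, and neither Lyapunov stability nor robustness to noise is claimed for it. ⋄

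**Remark 2:** The system
$$\dot x=x^2+u(t)+k\,u(t-\Delta),\qquad \Delta>0,\quad k\neq-1,$$
is globally regulable if and only if $k>-1$. The perturbation has a stable inverse only for $|k|<1$. For $k>1$, all of its infinitely many zeros lie on the line $\operatorname{Re}s=(\ln k)/\Delta>0$. More generally, part (a) applies whenever the $d_i$ and $h$ are nonnegative, however large they are. ⋄

**Remark 3:** The condition $d_0\ne0$ cannot simply be dropped, since $\dot x=x^2+u(t-\Delta)$ can escape before the control acts. Nonzero constant upper diagonal terms can be scaled to one, but arbitrary nonconstant ones cannot be allowed. For example, $\dot x_1=(1+x_1^2)x_2$, $\dot x_2=v$ satisfies (5), and $y=\arctan x_1$ obeys $\ddot y=v$. Suppose $G(z)=0$ with $\operatorname{Re}z>0$, $w=0$ and $x_1(0)=0$. If $x$ and $u$ are bounded, then $x_2(0)=z^2\hat y(z)$. This is impossible for large $x_2(0)$ because $|y|<\pi/2$. A class of nonpolynomial plants with nonconstant upper diagonal terms is covered in Remark 4. ⋄

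## III. Control Design and Stability Analysis

**Input-output form of the plant:** Let $y=x_1$. The map $x\mapsto(y,\dots,y^{(n-1)})$ is a triangular polynomial bijection with polynomial inverse, and it fixes the origin. Hence (1) is equivalent to
$$v=F[y]:=y^{(n)}-f(y,\dots,y^{(n-1)}),$$
where $f$ is a polynomial, $f(0)=0$, and the linear part of $F$ is $p(D)$. The operator $F$ commutes with time shifts and is additive on functions with nonoverlapping supports.

We seek a decaying pair $(y,u)$ such that $y$ has the prescribed initial derivatives and the *mismatch* $g*u+w-F[y]$ vanishes for $t\ge0$.

**Necessity of (5) and proof of Theorem 1(c):** Take $w=0$ and $x(0)=(0,\dots,0,b)$.

Suppose $p(z)=G(z)=0$ with $\operatorname{Re}z\ge0$. If (4) holds, transforming $F[y]=g*u$ at $z$ gives $-b+O(b^2)=0$. This is false for small $b\ne0$, so (5) is necessary.

The plant in (c) has $p=s^n$, so it satisfies (5). If $G(z)=0$ with $z>0$, and $x$ and $u$ are bounded, the same transformation gives
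$$b=\int_0^\infty e^{-zt}(z^ny-y^2)\,dt\le z^{2n-1}/4 .$$
Any larger $b$ proves (c). ∎

We now assume (5) and prove sufficiency in (a) and (b).

**Locating the rectifying term:**

**Lemma 1:** For some $j\in\{1,\dots,n\}$,
$$F[y]=p(D)y-\mathcal B(y),\qquad \mathcal B(y)=\sum_{i=0}^{n-j}D^i\beta_i(y,\dots,y^{(j-1)}),\tag{6}$$
where the $\beta_i$ are polynomials without constant or linear terms. The vector $\beta=(\beta_i)$ is either zero or of degree $m\ge2$ in its last argument.

*Proof:* A representation (6) exists with $j=n$. Take one with $j$ minimal, and suppose $\beta_i=a_iy^{(j-1)}+b_i$, where $a_i$ and $b_i$ do not involve $y^{(j-1)}$. If $j=1$, then $\beta=0$. If $j\ge2$, let $\tilde a_i$ be the integral of $a_i$ from $0$ in the variable $y^{(j-2)}$. Both $\tilde a_i$ and $\beta_i-D\tilde a_i$ are polynomials in $y,\dots,y^{(j-2)}$ without constant or linear terms. This gives (6) with $j-1$, a contradiction. ∎

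Set $\kappa=n-j+1$. If $\beta\ne0$, let $a:\mathbb R^{j-1}\to\mathbb R^\kappa$ be the coefficient of $(y^{(j-1)})^m$ in $\beta$; it is constant when $j=1$. Since $a$ is a nonzero polynomial, there are points $\xi_l\to0$ such that $a(\xi_l)\ne0$ and $a(\xi_l)/|a(\xi_l)|$ converges to a unit vector $a^*$. Define
$$r(s)=\sum_{i=0}^{\kappa-1}a_i^*s^i.$$
If $\beta=0$, set $r=1$.

In case (b), $\dot x_n-y^{(n)}$ is affine in $y^{(n-1)}$. We can therefore take $j=n$, with $m$ equal to the degree of $\phi_n$ in $x_n$, and $r=\pm1$.

**Signal spaces:** Fix $\alpha>0$ so small that $2\alpha<\min(1,\alpha_0)$, $G$ has no zero in $[-2\alpha,0]$, and $pr$ has no root in $-2\alpha\le\operatorname{Re}s<0$.

Let $\mathcal E^0$ be the space of functions that vanish for $t<0$ and have $\|f\|_0:=|f|_\alpha<\infty$. For each integer $k$, let $\mathcal E^k=(D+1)^{-k}\mathcal E^0$, with norm $\|f\|_k=\|(D+1)^kf\|_0$. Derivatives are distributional, and $(D+1)^{-1}$ is causal convolution with $e^{-t}$. For $k\ge0$, $\mathcal E^k$ consists of the functions whose derivatives up to order $k$ lie in $\mathcal E^0$, and pointwise multiplication is continuous on it. Convolution with $g$ is bounded on every $\mathcal E^k$.

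For a real polynomial $\Pi$, congruence modulo $\Pi$ means agreement at its roots, counting multiplicities. Let $\Pi^+$ be the monic factor containing the roots of $\Pi$ in $\operatorname{Re}s\ge0$. We use two elementary facts.

*Interpolation.* For any open interval $J$, the transforms of real functions in $C_c^\infty(J)$ represent every class in $\mathbb R[s]/(\Pi)$. This holds because the functions $t^ke^{-zt}$ are linearly independent on $J$.

*Division.* Let $\Pi$ be $p$ or $r$. If $f\in\mathcal E^k$ and $\hat f\equiv0$ modulo $\Pi^+$, the causal solution of $\Pi(D)\sigma=f$ satisfies $\|\sigma\|_{k+\deg\Pi}\le C\|f\|_k$. It suffices to check this for $k=0$ and one factor $D-z$. The solution is $\int_0^te^{z(t-\tau)}f(\tau)\,d\tau$, which has the required bound if $\operatorname{Re}z<-2\alpha$. If $\operatorname{Re}z\ge0$, it equals $-\int_t^\infty e^{z(t-\tau)}f(\tau)\,d\tau$, which has the required bound as well. The same argument applies with $2\alpha$ in place of $\alpha$.

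**Postponing a mismatch:**

**Lemma 2:** Let $\varrho\in\mathcal E^0$ vanish for $t<T$, and let $H>0$. There is $u\in\mathcal E^0$ such that $\varrho+g*u$ vanishes for $t<T+H$ and
$$\|u\|_k+\|\varrho+g*u\|_k\le C_H\|\varrho\|_k,\qquad k=0,-\kappa.$$
The constant $C_H$ does not depend on $T$. If $\varrho=O(e^{-2\alpha t})$, the same is true of $u$ and $\varrho+g*u$.

*Proof:* For large $M$, $\int e^{-Mt}\,d|g-d_0\delta_0|<|d_0|$. A Neumann series therefore gives a causal, locally finite measure $g^{-1}$ inverse to $g$. Let $g_H$ be its restriction to $[0,H]$, and set $u=-g_H*\varrho$. The measure $\delta_0-g*g_H=g*(g^{-1}-g_H)$ is supported in $[H,\infty)$. The bounds follow because $g_H$ is finite and compactly supported. ∎

**Removing a weakly small mismatch:** Near the origin, the plant can absorb a mismatch that is small only in $\mathcal E^{-\kappa}$.

**Lemma 3:** There is $\varepsilon_0>0$ such that, for every $\varrho\in\mathcal E^0$ with $\|\varrho\|_{-\kappa}\le\varepsilon_0$, the equation $F[y]=g*u+\varrho$ has a solution $y\in\mathcal E^n$, $u\in\mathcal E^0$. If $\|\varrho\|_0$ is small, then $\|y\|_n+\|u\|_0\le C\|\varrho\|_0$. If $\beta=0$, no smallness is needed.

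*Proof:* By (5) and interpolation, there is a finite-rank linear map $\mathcal U$ with values in $C_c^\infty(0,1)$ such that $\hat f+G\,\widehat{\mathcal Uf}\equiv0$ modulo $p^+$. It is bounded on every $\mathcal E^k$. Let $\mathcal Yf$ be the causal solution of $p(D)y=f+g*\mathcal Uf$. By division, $\mathcal Y:\mathcal E^k\to\mathcal E^{k+n}$ is bounded. It suffices to solve
$$f=\varrho+\mathcal B(\mathcal Yf)\tag{7}$$
and take $y=\mathcal Yf$, $u=\mathcal Uf$.

For $k\ge-\kappa$ and $f\in\mathcal E^k$, the arguments of the $\beta_i$ lie in $\mathcal E^{k+\kappa}$. At most $\kappa-1$ derivatives are then applied in (6). Hence $\mathcal B\circ\mathcal Y$ is a continuous polynomial map from $\mathcal E^k$ to $\mathcal E^{k+1}$ without constant or linear terms.

For small $\varepsilon_0$, the contraction principle solves (7) in $\mathcal E^{-\kappa}$ with $\|f\|_{-\kappa}\le2\|\varrho\|_{-\kappa}$. Applying (7) another $\kappa$ times gives $f\in\mathcal E^0$, and also $\|f\|_0\le C\|\varrho\|_0$ when $\|\varrho\|_0$ is small. If $\beta=0$, take $f=\varrho$. ∎

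**Treating finitely many exceptional zeros:** The second input will enter through $r(D)$, so zeros shared by $r$ and $G$ need a separate argument.

**Lemma 4:** Let $\Pi$ be a real polynomial that has no real root and is coprime to $p$. Every class in $\mathcal A=\mathbb R[s]/(\Pi)$ contains $\widehat{F[y]}$ for some $y\in C_c^\infty(0,\infty)$.

*Proof:* We may assume $\Pi$ is nonconstant. Write $F=F_1+\dots+F_d$ in homogeneous parts, and define
$$\gamma(\lambda,\tau)=(\lambda^qe^{-\tau s})_{q=1}^d\in\mathcal A^d,\qquad\lambda\in\mathbb R,\ \tau>0.$$
Let $\mathcal S$ be the set of finite sums of such vectors.

A nonzero real linear functional on $\mathcal A^d$ sends $\gamma$ to $\sum_q\lambda^q\varphi_q(\tau)$. The $\varphi_q$ are real exponential polynomials without real exponents, and they are not all zero. Each nonzero $\varphi_q$ takes negative values, because its dominant part as $\tau\to\infty$ is $\tau^ke^{-b\tau}$ times a nonzero trigonometric polynomial of mean zero. Using the last nonzero $\varphi_q$ and large $\lambda$, we see that the functional is negative at some $\gamma(\lambda,\tau)$.

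Thus the vectors $\gamma$ generate $\mathcal A^d$ as a convex cone, and finitely many of them already do. Rounding coefficients shows that every point lies within a fixed distance $R$ of $\mathcal S$.

Next, $\sum_q q\lambda^{q-1}\varphi_q(\tau)$ vanishes on no open set. We can therefore choose points $(\lambda_k,\tau_k)$, with distinct $\tau_k\in(0,1)$, at which the vectors $\partial_\lambda\gamma$ form a basis. By the inverse function theorem, varying these $\lambda_k$ makes $\sum_k\gamma(\lambda_k,\tau_k)$ cover a ball $B$. A repeated sum $B+\dots+B$ is a ball of radius greater than $R$, so $\mathcal S=\mathcal A^d$.

Since $e^{-s}$ is invertible in $\mathcal A$, every point is also a finite sum with all times greater than $1$. Represent $(1,0,\dots,0)$ minus the center of $B$ in this way. Perturb those times slightly to make them distinct, and absorb the error in $B$. We obtain distinct times $\tau_k$ and real $\lambda_k$ such that, modulo $\Pi$,
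$$\sum_k\lambda_ke^{-\tau_ks}\equiv1,\qquad\sum_k\lambda_k^qe^{-\tau_ks}\equiv0\quad(2\le q\le d).$$

Let $\delta$ be smaller than all gaps between these times, let $b\in C_c^\infty(0,\delta)$, and set $y=\sum_k\lambda_kb(\cdot-\tau_k)$. Then $\widehat{F[y]}\equiv p\hat b$. This class is arbitrary, by interpolation and the invertibility of $p$ in $\mathcal A$. ∎

**Generating a second input by oscillation:** For a finitely supported measure $\lambda=\sum_k\lambda_k\delta_{t_k}$ with distinct $t_k$, write $\lambda^{[m]}=\sum_k\lambda_k^m\delta_{t_k}$.

**Lemma 5:** Suppose $\beta\ne0$ and $0\le T_0<T'$. Let
$$\nu=\sum_q(g_a*\eta_q)^{[m]}*P_q$$
be a finite sum in which each $\eta_q$ is a finitely supported real measure on $[0,L]$, and each $P_q$ is a bounded measurable function with compact support in $(T_0,T')$. If $m$ is even, suppose $P_q\ge0$. Then
$$\|g*u-F[y]-r(D)\nu\|_{-\kappa}$$
can be made arbitrarily small with $y,u\in C_c^\infty(T_0,T'+2L)$.

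*Proof:* For a scalar or vector measure $\theta$ supported in $[0,T'+2L]$, let $[\theta]=\sup_t|\theta([0,t])|$. Integration by parts gives $\|\theta\|_{-1}\le C[\theta]$. Hence
$$\Big\|\sum_{i<\kappa}D^i\theta_i\Big\|_{-\kappa}\le C[\theta],\tag{8}$$
with $C$ depending on $T'$. Fix $\varepsilon>0$. We make four choices in order.

*1) Burst times.* Approximate each $P_q$, in the norm $[\cdot]$, by a sum $\sum_ic_{qi}\delta_{\tau_{qi}}$ with small masses and times in $(T_0,T')$. The masses are nonnegative if $m$ is even. Move the times slightly so that the measures $g_a*\eta_q*\delta_{\tau_{qi}}$ have pairwise disjoint supports. Using real $m$th roots, set
$$\eta=\sum_{q,i}c_{qi}^{1/m}\,\eta_q*\delta_{\tau_{qi}},\qquad\lambda=g_a*\eta=\sum_k\lambda_k\delta_{t_k}.$$
Disjointness gives $\lambda^{[m]}=\sum_{q,i}c_{qi}(g_a*\eta_q)^{[m]}*\delta_{\tau_{qi}}$. We can therefore arrange that
$$[\lambda^{[m]}-\nu]<\varepsilon,\qquad\max_k|\lambda_k|^m<\varepsilon.\tag{9}$$

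*2) A small base motion.* Fix smooth cutoffs with disjoint supports in $(T_0,T'+2L)$, each equal to one near its $t_k$. Multiply them by Taylor polynomials and add, to obtain $\bar y$ with $(\bar y,\dots,\bar y^{(j-2)})(t_k)=\xi_l$ for every $k$. If $j=1$, take $\bar y=0$. As $l\to\infty$, $\bar y\to0$ in $C^n$. With $A=|a(\xi_l)|^{-1/m}$, fix $l$ so that
$$\|F[\bar y]\|_{-\kappa}<\varepsilon,\qquad|A^ma(\xi_l)-a^*|\sum_k|\lambda_k|^m<\varepsilon.\tag{10}$$

*3) Burst width.* Let $\vartheta$ be smooth and $1$-periodic with $\int_0^1\vartheta=0$ and $\int_0^1\vartheta^m=1$. A narrow positive peak minus its mean, suitably scaled, has these properties. Let $0\le b\in C_c^\infty(0,\delta)$ satisfy $\int b^m=1$. Take $\delta$ so small that the functions $b(\cdot-t_k)$ have disjoint supports in $(T_0,T'+2L)$.

Write $\bar Y=(\bar y,\dots,\bar y^{(j-1)})$, and let $\beta^{\langle q\rangle}$ be the $q$th Taylor coefficient of $\beta$ in its last argument. Define
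$$\bar\theta(t)=\sum_k\sum_{q=1}^m\beta^{\langle q\rangle}(\bar Y(t))\,\big(A\lambda_kb(t-t_k)\big)^q\int_0^1\vartheta^q.$$
For $q<m$, Hölder's inequality gives $\int b^q\le\delta^{1-q/m}$. Also $\beta^{\langle m\rangle}=a$. Consequently $\bar\theta-A^ma(\xi_l)\,\lambda^{[m]}*b^m\to0$ in $L^1$ as $\delta\to0$. Moreover, $[\lambda^{[m]}*b^m-\lambda^{[m]}]\le\max_k|\lambda_k|^m$. By (9) and (10), we can fix $\delta$ so that
$$[\bar\theta-a^*\nu]<4\varepsilon.\tag{11}$$

*4) Burst frequency.* Let $\Theta$ be periodic with $\Theta^{(j-1)}=\vartheta$, and set
$$\zeta_\omega(t)=\omega^{1-j}b(t)\Theta(\omega t),\qquad y=\bar y+A\,\lambda*\zeta_\omega,\qquad u=A\,p(D)(\eta*\zeta_\omega).$$
Since $\lambda=g_a*\eta$, the point-delay part of $g*u$ cancels the linear contribution of the bursts exactly. With $Y=(y,\dots,y^{(j-1)})$ and $\theta=\beta(Y)-\beta(\bar Y)$,
$$g*u-F[y]=A\,p(D)(h*\eta*\zeta_\omega)-F[\bar y]+\sum_{i<\kappa}D^i\theta_i.\tag{12}$$

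As $\omega\to\infty$, $\zeta_\omega^{(i)}\to0$ uniformly for $i<j-1$, while $\zeta_\omega^{(j-1)}=b(t)\vartheta(\omega t)+O(1/\omega)$. Averaging the periodic factors gives $[\theta-\bar\theta]\to0$.

The norms $\|\zeta_\omega\|_{j-1}$ are bounded, and $\|h*\zeta_\omega\|_{j-1}\to0$. For $h\in C_c^\infty(0,\infty)$, the latter follows by integration by parts. For general $h$, it follows by density in the weighted $L^1$ norm. Since $n-\kappa=j-1$, the first term on the right of (12) tends to zero in $\mathcal E^{-\kappa}$.

By (8) and (10)–(12), the norm in the statement is at most $C\varepsilon$ for large $\omega$, with $C$ independent of $\varepsilon$. ∎

**Isolating one impulse from the echoes:** Define
$$K_\pm=\big(g_a*(\delta_0\pm\delta_L)\big)^{[m]},\qquad K_0=g_a^{[m]}.$$
The supports of $g_a$ and $g_a*\delta_L$ meet only at $L$. Hence
$$K_+-K_-=c_e\delta_L\quad(m\text{ even}),\qquad K_++K_--2K_0=c_o\delta_L\quad(m\text{ odd}),\tag{13}$$
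where
$$c_e=(d_\ell+d_0)^m-(d_\ell-d_0)^m,\qquad c_o=(d_\ell+d_0)^m+(d_\ell-d_0)^m-2d_\ell^m.$$
In each case the surviving binomial terms are nonzero and have a common sign, so the constant is nonzero. These formulas also hold for $\ell=0$.

**A nonnegative output of the perturbation:**

**Lemma 6:** Suppose $G$ has no zero in $(0,\infty)$, and let $U_N(t)=t_+^Ne^{-2\alpha t}$. For large $N$, $d_0^{-1}g*U_N\ge cU_N$ with some $c>0$.

*Proof:* The function $G/d_0$ is continuous and nonzero on $[-2\alpha,\infty)$ and tends to $1$ at infinity. It therefore has a positive lower bound there. For $\xi\ge0$ we have $0\le e^{-N\xi}-(1-\xi)_+^N\le1/N$. Thus, uniformly in $t>0$,
$$\frac{(g*U_N)(t)}{U_N(t)}=\int(1-\tau/t)_+^N\,e^{2\alpha\tau}\,dg(\tau)=G(N/t-2\alpha)+O(1/N).$$
This proves the claim. ∎

**Construction of the regulating input (sufficiency in Theorem 1):** Cut off a Taylor polynomial to obtain a smooth $y_0$ on $[0,\infty)$ that matches $x(0)$ and vanishes for $t\ge1$. Its mismatch with $u=0$ is $\varrho_0=w-F[y_0]$.

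For small data, $\|\varrho_0\|_0\le C(|x(0)|+|w|_{\alpha_0})$. Postpone $\varrho_0$ to $t\ge1$ by Lemma 2, and remove it by Lemma 3 with the time origin at $1$. This proves (4). If $\beta=0$, the same construction works for all data.

Now let $\beta\ne0$, and let the data be arbitrary.

*Step 1: Write the mismatch as $-r(D)\sigma$.* Let $\Pi$ be the real monic polynomial whose roots are the common zeros of $r^+$ and $G$, each with the smaller of its two multiplicities. In case (b), $\Pi=1$. In case (a), $\Pi$ has no real root, and it is coprime to $p$ by (5).

By Lemma 4, we can add to $y_0$ a function in $C_c^\infty(1,\infty)$ so that $\hat\varrho_0\equiv0$ modulo $\Pi$. Choose $T_0$ so that the new $y_0$ vanishes for $t\ge T_0$, and set $T_1=T_0+L+2$.

Lemma 2 gives $u_1$ such that $\varrho_1=\varrho_0+g*u_1$ vanishes for $t<T_1$. Its transform is still zero modulo $\Pi$. At each root of $r^+$, therefore, either both $\hat\varrho_1$ and $G$ vanish to the full multiplicity of that root, or $\hat\varrho_1/G$ is holomorphic. Interpolation gives $u_2\in C_c^\infty(T_1,T_1+1)$ with $\hat\varrho_1+G\hat u_2\equiv0$ modulo $r^+$. By division,
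$$\varrho_0+g*(u_1+u_2)=-r(D)\sigma,\tag{14}$$
where $\sigma\in\mathcal E^{\deg r}$ vanishes for $t<T_1$ and is $O(e^{-2\alpha t})$.

*Step 2: Express $\sigma$ through the second input.* Let $\sigma_L=\sigma(\cdot+L)$.

If $m$ is odd, set $P_\pm=\sigma_L/c_o$, $P_0=-2\sigma_L/c_o$ and $V=0$.

If $m$ is even, we are in case (a). Take $N\ge n$ as in Lemma 6, and set
$$U=\frac M{d_0}U_N(\cdot-T_0-1),\qquad P_\pm=g*U\pm\frac{\sigma_L}{c_e},\qquad P_0=0,\qquad V=(K_++K_-)*U.$$
Since $\sigma_L$ vanishes for $t<T_0+2$ and is $O(e^{-2\alpha t})$, a large $M$ makes $P_\pm\ge0$.

In both cases the $P_q$ lie in $\mathcal E^{\deg r}$ and vanish for $t<T_0+1$. By (13),
$$\nu:=\sum_{q\in\{+,-,0\}}K_q*P_q=\sigma+g*V.$$
With $u_*=u_1+u_2-r(D)V\in\mathcal E^0$, equation (14) becomes
$$\varrho_0+g*u_*=-r(D)\nu.\tag{15}$$

*Step 3: Generate $\nu$ on a finite interval.* Let $0\le\chi\le1$ be smooth, equal to $1$ for $t\le0$ and to $0$ for $t\ge1/2$. For $T>T_1$, put
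$$\nu_T=\sum_qK_q*\big(\chi(\cdot-T)P_q\big),\qquad S=T+1+2L.$$
The signal $\varrho'=r(D)(\nu_T-\nu)$ vanishes for $t<T$, and $\|\varrho'\|_0$ is bounded independently of $T$.

Lemma 5 gives $y_1,u_3\in C_c^\infty(T_0,S)$ such that
$$\varrho''=g*u_3-F[y_1]-r(D)\nu_T\in\mathcal E^0$$
is as small as we wish in $\mathcal E^{-\kappa}$. By (15), the pair $(y_0+y_1,\,u_*+u_3)$ has mismatch $\varrho'+\varrho''$.

*Step 4: Remove the remainder.* Apply Lemma 2 to $\varrho'$ with $H=1+2L$, and to $\varrho''$ with $H=S$. This changes the input by an element of $\mathcal E^0$ and leaves the planned trajectory unchanged. The new mismatch $\varrho\in\mathcal E^0$ vanishes for $t<S$, and
$$\|\varrho(S+\cdot)\|_{-\kappa}=e^{-\alpha S}\|\varrho\|_{-\kappa}\le e^{-\alpha S}\big(C+C_S\|\varrho''\|_{-\kappa}\big),$$
where $C$ does not depend on $T$.

First choose $T$ large, and then choose $\varrho''$ small, so that the right side is at most $\varepsilon_0$. Lemma 3, with the time origin at $S$, gives $y_2\in\mathcal E^n$ and $u_4\in\mathcal E^0$ that vanish for $t<S$ and satisfy $F[y_2]=g*u_4+\varrho$.

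The supports of $y_0$, $y_1$ and $y_2$ do not overlap. Hence $y=y_0+y_1+y_2$ and the total input $u\in\mathcal E^0$ satisfy $F[y]=g*u+w$. The corresponding state starts at $x(0)$ and satisfies $|x|_\alpha<\infty$. This completes the proof of Theorem 1. ∎

**Remark 4:** Parts (a) and (b) also hold for the following plants. The functions $\phi_i$ are smooth and vanish at zero, and $x_{i+1}$ is multiplied by a smooth term $\phi_{(i,i+1)}(x_1)>0$. The function $\phi_n$ is a polynomial in $x_n$ of degree $m\ge2$, whose leading coefficient is not identically zero on any neighborhood of the origin.

To see this, use $y=\int_0^{x_1}ds/\prod_i\phi_{(i,i+1)}(s)$, and obtain $y_0$ by cutting off $x_1$. Then (6) holds with $j=n$ and a smooth $\beta_0$ that vanishes to second order at the origin. Since $r=\pm1$, Lemma 4 is not needed. Since $\kappa=1$, Lemma 3 uses only the small Lipschitz constant of $\beta_0$ near the origin. Lemma 5 uses only polynomial dependence on the last argument. ⋄

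**Controller for unknown input dynamics (proof of Theorem 2):** Fix a sequence $c_k$ in which each nonzero rational number occurs infinitely often. Say that (3) has *size at most $k$* if $\dim\psi<k$ and all its delays are at most $k$. Let $\mathcal H_k$ be the hypothesis that the true perturbation has size at most $k$ and
$$\int e^{-k\tau}\,d|g/c_k-\delta_0|(\tau)\le\tfrac12,\qquad\int d|g|\le k,\qquad|w|\le k.$$
This holds when $c_k$ is close to $d_0$ and $k$ is large.

The controller runs in stages $k=1,2,\dots$. Stage $k$ begins at time $t_k$, with $t_1=0$, and has two phases.

*Probing phase.* This phase occupies $[t_k,t_k+6k^2]$. Let $x^\circ$ be the plant trajectory through $x(t_k)$ whose first component is a polynomial of degree less than $n$. Let $\tilde x=x_n^\circ-x_n$, extended by zero before $t_k$. Apply
$$u=(\Gamma/c_k)\,\tilde x+\mathbf 1_{\{t\ge t_*\}},\qquad t_*=t_k+3k^2.$$
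If $|x-x^\circ|$ reaches $1$, start the next stage.

The gain $\Gamma$ is chosen as follows. By continuous dependence in the first $n-1$ equations, there is a known $\varepsilon_k>0$ such that $|x-x^\circ|<1$ for as long as $|\tilde x|\le\varepsilon_k$ during this phase. Under $\mathcal H_k$, and while $|x-x^\circ|\le1$,
$$\dot{\tilde x}=-\Gamma\tilde x-\Gamma(g/c_k-\delta_0)*\tilde x+\varphi,\qquad|\varphi|\le\Lambda.$$
Here $\Lambda$ is known and independent of $\Gamma$. It is the sum of $\sup|\dot x_n^\circ|$, the supremum of $|\phi_n|$ within distance $1$ of $x^\circ$, and $k(2+\sup_{0\le t<t_k}|u|)$.

By variation of constants, the running supremum $W$ of $e^{-k(t-t_k)}|\tilde x|$ satisfies $W\le\Lambda/\Gamma+W/2$. Choose $\Gamma>2\Lambda e^{6k^3}/\varepsilon_k$. Then the phase runs to completion whenever $\mathcal H_k$ holds.

*Regulation phase.* The stored record determines $u$ and $v=\dot x_n-\phi_n(x)$ almost everywhere. Consider the models (3) of size at most $k$, with initial data, that reproduce this record and admit a continuation $(x',u')$ decaying exponentially. If there is none, start the next stage. Otherwise select one such continuation by a fixed choice rule and apply $u=u'$. Start the next stage if $|x-x'|$ reaches $e^{-t}$.

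**Closed-loop convergence:** We show that a stage in which $\mathcal H_k$ holds is never left. Its probing phase is completed. The true system is then an eligible model, by global regulability and time invariance. It remains to show that any selected model predicts the future exactly.

Eliminating $\psi$ from (3) by the adjugate formula gives $Qv=Nu$ in distributions for $t>k^2$. Here $Q$ and $N$ are constant-coefficient differential-difference operators with delays at most $k^2$, and the undelayed part of $Q$ is a monic polynomial in $D$. The selected model has an analogous relation $Q'v'=N'u$. Both reproduce the record, so
$$(Q'N-QN')u=0\quad\text{on }(2k^2,\ t_k+6k^2).$$

Suppose this operator is nonzero. Write it as $\sum_iq_i(D)\,\delta_{\tau_i}*$, with nonzero polynomials $q_i$ and distinct $\tau_i\in[0,2k^2]$. Choose $i_0$ with $\deg q_{i_0}$ maximal, and integrate the equation that many times near $t_*+\tau_{i_0}$. The input is continuous inside the probing interval except at $t_*$. The integrated equation therefore expresses $u(\cdot-\tau_{i_0})$, almost everywhere near that point, as a continuous function. This contradicts the jump at $t_*$. Hence $Q'N=QN'$.

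For the continued input, it follows that $QQ'(v-v')=0$ for $t>2k^2$. Also $v-v'=0$ up to time $t_k+6k^2$. On the next interval, of length equal to the smallest positive delay in $QQ'$ (or of any length if there is none), the delayed terms vanish. What remains is an ordinary differential equation with zero data. Repeating this argument gives $v=v'$ for all later times. Thus $x=x'$, and the stage is never left.

Only finitely many stages therefore occur. The switching thresholds keep $x$ and $u$ bounded on finite intervals, so the solution exists for all time. The last stage remains in its regulation phase, where $u=u'$ and $|x-x'|<e^{-t}$. Hence $x$ and $u$ tend to zero exponentially, and so does $\psi$ by the stability of (3). ∎

## IV. Conclusion

For polynomial strict-feedback plants with constant upper diagonal terms, linear input perturbations satisfying A2 need not be minimum phase. Infinitely many unstable zeros are compatible with global regulation, provided none is real and no unstable pole of the linearization is cancelled. A single positive real zero defeats a quadratic plant of every order. For a known plant with exact state measurement, regulation through the perturbations (3) does not require their order, delays or parameters.

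The construction uses large, fast oscillations and gives no useful bound on the transient. Robustness to noise, time-varying delays, and a criterion for each individual plant in the presence of positive real zeros are not settled here.

## References

[1] P. Krishnamurthy and F. Khorrami, "Global stabilization of triangular systems with time-delayed dynamic input perturbations," in *Proc. International Carpathian Control Conference*, 2017.

[2] M. Krstić, J. Sun, and P. V. Kokotović, "Robust control of nonlinear systems with input unmodeled dynamics," *IEEE Trans. Automatic Control*, vol. 41, 1996.

[3] L. Praly and Y. Wang, "Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability," *Math. Control, Signals and Systems*, vol. 9, 1996.

[4] L. Praly and Z.-P. Jiang, "Semiglobal stabilization in the presence of minimum-phase dynamic input uncertainties," in *Proc. IFAC NOLCOS*, 1998.

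[5] M. Arcak and P. V. Kokotović, "Robust nonlinear control of systems with input unmodeled dynamics," *Systems & Control Letters*, vol. 41, 2000.

[6] R. Sepulchre, M. Arcak, and A. R. Teel, "Trading the stability of finite zeros for global stabilization of nonlinear cascade systems," *IEEE Trans. Automatic Control*, vol. 47, 2002.

[7] S. Nazrulla and H. K. Khalil, "Robust stabilization of non-minimum phase nonlinear systems using extended high-gain observers," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[8] M. K. Camlibel, W. P. M. H. Heemels, and J. M. Schumacher, "Algebraic necessary and sufficient conditions for the controllability of conewise linear systems," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[9] M. Krstić, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[10] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Mathematische Annalen*, vol. 272, 1985.

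[11] A. A. Agrachev and A. V. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing," *J. Mathematical Fluid Mechanics*, vol. 7, 2005.

[12] P. J. Westervelt, "Parametric acoustic array," *J. Acoustical Society of America*, vol. 35, 1963.

[13] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.

[14] H. G. Diamond and M. Essén, "Functions with non-negative convolutions," *J. Mathematical Analysis and Applications*, vol. 63, 1978.

[15] O. J. M. Smith, "Posicast control of damped oscillatory systems," *Proc. IRE*, vol. 45, 1957.

[16] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[17] Y. Orlov, L. Belkoura, J.-P. Richard, and M. Dambrine, "On identifiability of linear time-delay systems," *IEEE Trans. Automatic Control*, vol. 47, 2002.
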